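# Scrabble with Few Tiles Left: Tight Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derandomized Scrabble on an $n\times n$ board is PSPACE-complete, but it is polynomial when the number $t$ of unplayed tiles is constant. We determine how its complexity grows with $t$. For every fixed dictionary the game can be solved in time $2^{2^{O(t)}}n^{O(1)}$. For one fixed dictionary, time $2^{2^{t/11}}n^{O(1)}$ is impossible unless FPT = W[1]. This holds for every fixed rack size, and also for endgames with an empty bag and unbounded racks, which need no derandomization. If the dictionary is part of the input, the derandomized game is W[1]-hard, and under the Exponential Time Hypothesis it has no $f(t)\,n^{o(t)}$ algorithm.

## 1 Introduction

In this paper we ask how hard Scrabble is when few tiles remain to be played. Lampis, Mitsou and Sołtys [10], answering a question of Demaine and Hearn [5], proved that the game is PSPACE-complete when the order of the bag is known, even with a constant alphabet, dictionary and rack. They also identified one quantity that cannot be made constant: with a fixed number of tiles the problem is in P. Indeed, with $t$ unplayed tiles on an $n\times n$ board, exhaustive search takes time $n^{O(t)}$.

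These two statements are far apart. The reductions of [10] spend at least one tile per variable, so they leave room even for a $2^{O(t)}n^{O(1)}$ algorithm. There is also a tempting argument for a fast algorithm. With a fixed dictionary, a chain of $t$ tiles reaches only to distance $O(t)$, so it seems that the board offers only $2^{O(t^2)}$ different kinds of places to play.

This argument is wrong. Two players can conduct a binary search on the board, and so relate cells at distance $2^{\Omega(t)}$. We use this to construct a fixed dictionary for which no algorithm runs in time $2^{2^{t/11}}n^{O(1)}$, unless FPT = W[1] (Theorem 1). Only the constant $1/11$ can be improved, since every fixed dictionary admits a $2^{2^{(2+o(1))t}}n^{O(1)}$ algorithm (Theorem 3). The opponent is responsible for the second exponential: for a fixed dictionary, the solitaire game takes time $2^{O(t)}n^{O(1)}$ (Theorem 4).

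The lower bound holds in the model of [10] for every fixed rack size, including one. It also holds when the bag is empty and all $t$ tiles are on the two racks. At that stage each player can deduce the other's rack from the tile set, so this form of the result does not require removing chance or hidden information from the game.

We also find a source of hardness besides the placement and formation of words, the two studied in [10]. If the dictionary is part of the input, the scores of long words can carry information. The game of [10] then becomes W[1]-hard, and under the Exponential Time Hypothesis (ETH) the exponent of exhaustive search is optimal up to a constant factor (Theorem 2).

Short versions of Hex [2] and of $k$-Connect [1] are known to be fixed-parameter tractable by the locality of first-order logic [13]. We know of no matching lower bound on the parameter dependence for those games. The closest result to ours is that of Frick and Grohe [7], who gave matching doubly exponential bounds for first-order model checking on structures of degree two, assuming FPT ≠ AW[∗]. Their lower bound can choose a formula for each instance, while ours must work with the fixed rules of one game.

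## 2 The model - Definitions

We use the plain model of [10]. A game has an alphabet $\Sigma$, a finite dictionary $\Delta$ and a rack size $k$. A position consists of an $n\times n$ board, an ordered bag, two racks, two scores and the active player. All of these are known to both players.

A *word* on the board is a maximal horizontal or vertical run of at least two tiles. In a *proper play* the active player places one or more tiles from the rack so that they lie in one word and at least one of them touches an old tile. Every word containing a new tile must belong to $\Delta$. The player scores the total length of these words and refills the rack from the front of the bag.

**Definition 1.** In a *bag position* the bag is nonempty, and play ends when the bag becomes empty or the active player has no proper play. In an *endgame* the bag is empty from the start, and play ends when a rack becomes empty or the active player has no proper play. In both cases the higher score wins.

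Bag positions are the game of [10]. We also consider the variant *with passing*. There a player may pass, a player with no proper play must pass, and a fixed number (at least two) of consecutive passes ends the game. Tiles are never exchanged.

**Definition 2.** SCRABBLE is the problem of determining the outcome of a position under optimal play. SCRABBLE-SOLITAIRE asks whether a single player can place all the tiles. In both problems, $t$ is the total number of tiles in the racks and the bag.

We use three known results. Finding a clique of size $\kappa$ in an $N$-vertex graph is W[1]-complete [6]. Under ETH it cannot be done in time $f(\kappa)N^{o(\kappa)}$ for any computable $f$ [4]. Under ETH, 3-colorability of a graph $(V,E)$ cannot be decided in time $2^{o(|V|+|E|)}$ [9].

Logarithms are binary. Coordinates increase rightwards and downwards, and distances are in the maximum norm.

## 3 Hardness due to distance between the words

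**Theorem 1.** *There is a fixed dictionary, with 24 letters and words of length at most 23, for which SCRABBLE cannot be solved*

1. *in time $2^{2^{t/11}}n^{O(1)}$, unless FPT = W[1];*
2. *in time $2^{2^{t/11}}n^{o(t)}$, unless ETH fails.*

*This holds for bag positions with any fixed rack size $k\ge1$, and for endgames with $t/2$ tiles on each rack. It holds with or without passing, and on connected boards all of whose words are in the dictionary.*

The proof occupies the rest of this section.

### 3.1 Construction sketch

We reduce from SET PACKING. Given a family $\mathcal F$ of nonempty subsets of a universe $U\subseteq\{0,1\}^m$ and an integer $b$, this problem asks for $b$ pairwise disjoint members of $\mathcal F$. We build in polynomial time a position with only $2b+10m+O(k)$ unplayed tiles.

Each set is drawn as a chain of blocks, one for each of its elements. Player 2 selects $b$ chains by placing a tile at the start of each. Player 1 then points to two blocks. He claims that both lie in selected chains and that they represent the same element.

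If player 2 denies that a block is in a selected chain, a binary search exposes two contradictory answers in neighboring blocks. This is the halving idea of Savitch [12]. To dispute that the elements are equal, she names a bit in which they differ. The index of this bit travels between the two blocks as the number of tiles that player 1 has left.

From [10] we borrow walls made of a dummy letter, choices encoded by the side on which a tile is placed, and a small initial lead that makes passing useless.

### 3.2 Networks and the dictionary

The *play letters* of the two players are
$$\Gamma_1=\{\mathtt w,\mathtt q,\mathtt p,\mathtt a,\mathtt e\},\qquad \Gamma_2=\{\mathtt s,\mathtt u,\mathtt y,\mathtt z,\mathtt f\}.$$
Let $\Gamma=\Gamma_1\cup\Gamma_2$. The alphabet consists of $\Gamma$, a barred copy $\bar\gamma$ of each $\gamma\in\Gamma$, and the four letters $\#,\mathtt o,*,@$.

**Definition 3.** A *network* is a finite set of points of $\mathbb Z^2$, called *nodes*. Each node has a type $i\in\{1,2\}$ and a label in $\Gamma_i\cup\{*\}$. Nodes labeled $*$ are *sources*, and some of the other nodes are designated *junctions*.

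Every node $v$ that is not a junction has a *bar*, the segment from $v-d$ to $v+2d$, where $d=(1,0)$ for type 1 and $d=(0,1)$ for type 2. The points $v-d$ and $v+2d$ are its *ends*, and $v+d$ is its *shadow*. A node at an end is a *child* of $v$, and two children of $v$ are *siblings*. We require:

- (N1) The shadows are distinct, and no shadow is a node or an end.
- (N2) A child and its parent have different types.
- (N3) Sources have no parent, junctions have two, and all other nodes have one.

By (N1) and (N2), two bars can meet only at a common end, or where one ends at the node of the other, at a right angle.

Initially only the sources are *filled*. An unfilled node is *open* if all its parents are filled and none of its siblings is.

We now turn a network into a board. Put
$$W(h,c,h')=h\ \#\ \mathtt o\ c\ \mathtt o\ \#^5\ h',$$
a word of length 11. Node $v$ corresponds to cell $4v$. For each bar we write $W(h,c,h')$ on the cells $4v-3d,\dots,4v+7d$. The cell of $c$, which is $4v$, holds $*$ for a source and is otherwise left empty. The letter $h$ is $\bar\gamma$ if there is a child labeled $\gamma$ at $v-d$, and $\#$ if there is no child there. The letter $h'$ is defined in the same way for $v+2d$.

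To connect the board we add a *scaffold*. Take a rectangle containing all the bars. For each lattice point $X$ in it, put $\#$ on the ring of 16 cells at distance 2 from $4X$. Bars meet these rings only in their own letters $\#$. Then, for every $X=(X_1,X_2)\in\mathbb Z^2$, clear

- the cell $4X+(2,1)$ if $X_1-X_2\equiv0\pmod 4$;
- the cell $4X+(1,2)$ if $X_1-X_2\equiv3\pmod4$.

No cleared cell lies on a bar. The dictionary $\Delta$ is given in Table 1.

| Words | Use |
|---|---|
| Factors of $\#^{15}$ and of $W(h,*,h')$, of length at least 2 | Initial words |
| $W(h,c,h')$ | The bar of a filled node |
| $\gamma\,W(\bar\gamma,c,h')$ and $W(h,c,\bar\gamma)\,\gamma$ | A node and its parent |
| $W(h,c,\bar\gamma)\,\gamma\,W(\bar\gamma,c',h')$ | A junction and its parents |

*Table 1. The dictionary. Here $\gamma\in\Gamma$, $c,c'\in\Gamma\cup\{*\}$, and $h,h'$ range over $\#$ and the barred letters. No word contains $@$.*

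**Fact 1.** *The board is connected and all its words are in $\Delta$.*

*Proof.* The ring of $X$ loses exactly one cell. This is $4X$ plus $(2,1)$, $(-2,1)$, $(1,-2)$ or $(1,2)$, according as $X_1-X_2\equiv0,1,2,3 \pmod 4$. So each ring stays connected, and neighboring rings still share tiles. Both halves of every bar meet the scaffold.

Cells with two odd coordinates are empty, so odd rows and columns contain no words. A line with coordinate $2 \bmod 4$ contains only scaffold, with every sixteenth cell cleared. On a line with coordinate $0\bmod4$, the odd cells are occupied only by bars running along that line. Its words are therefore bars of sources or halves of other bars. ∎

**Lemma 1.** *Suppose that some nodes have been filled with their labels, that all parents of filled nodes are filled, and that the active player $i$ holds only letters of $\Gamma_i\cup\{@\}$. Then the proper plays are exactly the placements of one tile on an open node with that label. Each scores 23 points.*

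*Proof.* Every word of $\Delta$ that contains a play letter has the following properties.

- (a) Each play letter is next to an $\mathtt o$ or a barred letter whose other neighbor is $\#$.
- (b) A play letter next to $\bar\gamma$ is $\gamma$.
- (c) The word neither begins nor ends with $\mathtt o$.
- (d) No factor $W(h,c,h')$ has play letters on both sides.

Consider a new tile in a proper play. It lies in a word, so it is a play letter and (a) applies. An $\mathtt o$ or a barred letter lies on a bar. Its two neighbors across the bar have two odd coordinates and never hold $\#$. Its two neighbors along the bar are a $\#$ and the cell of a node. Hence the new tile is on a node $v$.

The node $v$ is not a source, so its barred label is next to it. By (b) the tile is its label. If a parent of $v$ were unfilled, the word along that parent's bar would begin or end with $\mathtt o$, contrary to (c). By (d) no sibling of $v$ is filled. The parents of $v$ have the other type, so they were filled before this play. Thus $v$ was open.

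The children of $v$ were unfilled, and they remain so because they also have the other type. The words through $v$ therefore contain no nodes except $v$ and its parents. It follows that the play has only one tile.

Conversely, filling an open node with one parent forms two dictionary words, of lengths 11 and 12. Filling an open junction forms one dictionary word, of length 23. ∎

### 3.3 The initial position

Assume $m\ge1$, and let $\ell=4m+2$ and $r=m+10$. Give each element $x\in U$ the code
$$S(x)=\{4i-2x_i:1\le i\le m\}.$$
This is a set of even numbers between $2$ and $\ell-2$. If $x\ne x'$, then $S(x')\setminus S(x)$ is nonempty.

The *block* of $x$ is given in Table 2 and drawn in Figure 1. We write $Z_j=(2j-4,2j+2)$, $Y_j=(2j+2,2j+2)$ and $M=\max S(x)$.

| Part | Nodes |
|---|---|
| Query | $\mathtt q$ at $(0,0)$, with a type 2 source at $(0,-2)$ |
| Answers | *no*: $\mathtt u$ at $(-1,0)$; *yes*: $\mathtt u$ at $(2,0)$ |
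| Junction | $\mathtt q$ at $(-1,-1)$ |
| Link | $\mathtt q$ at $(2+2i,-1-i)$ and $\mathtt u$ at $(4+2i,-1-i)$, for $0\le i\le6$ |
| Fork | $\mathtt p$ at $(2,2)$, $\mathtt z$ at $(1,2)$, $\mathtt y$ at $(4,2)$ |
| $\mathtt z$-tail | $\mathtt a$ at $(1,4)$; $\mathtt u$ at $(0,4)$; $\mathtt a$ at $Z_j$ for $2\le j\le M$; $\mathtt u$ at $Z_j+(2,0)$ for $2\le j<M$ |
| Its exit $j$, for $j\in S(x)$ | $\mathtt u$ at $Z_j+(-1,0)$, $\mathtt e$ at $Z_j+(-1,2)$, $\mathtt u$ at $Z_j+(-2,2)$ |
| $\mathtt y$-tail | $\mathtt a$ at $Y_j$ and $\mathtt u$ at $Y_j+(2,0)$, for $1\le j\le\ell$ |
| Its exit $j$, for $\ell-j\in S(x)$ | $\mathtt e$ at $Y_j+(2,-1)$, $\mathtt u$ at $Y_j+(4,-1)$ |

*Table 2. The block of an element $x$.*

```
     -4 -3 -2 -1  0  1  2  3  4  5  6  7  8  9 10
 -4            .                       .  q  -  u
 -3   .  *  -  s  .              .  q  -  u     |
 -2            |  *        .  q  -  u     |     .
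 -1            J  |  .  q  -  u     |     .
  0            u  q  -  u     |     .
  1            |     .  |     .
  2            .     z  p  -  y
  3               .  |        |     .
  4               u  a  -  .  a  -  u           .
  5            .  |     .           |  .  e  -  u
  6            u  a  -  u        .  a  -  u     |
  7         .  |        |     .           |     .
  8         u  e  -  .  a  -  u        .  a  -  u
  9         |                 |     .           |
 10         .              .  a  -  u        .  a
```

*Figure 1. The start of a chain, with exit 2 present in both tails. J is the junction, the marks - and | are shadows, and dots are ends without a node.*

The *chain* of a set in $\mathcal F$ has one block for each element, the $i$-th block being translated by $(i-1)(17,-4)$. It also has a *selector* $\mathtt s$ at $(-1,-3)$, with a type 1 source at $(-3,-3)$.

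We place the chains apart from each other. We add $b$ separate nodes $\mathtt w$ and $r$ separate *spare pairs* $\mathtt q\to\mathtt u$, each with its own source. These are drawn like the query and its yes node.

**Fact 2.** *The result is a network. Apart from the arcs leaving sources, the parent–child relation in a chain is exactly the following.*

- *A query has children no and yes. The children of yes are $\mathtt p$ and the first node of the link. The link is a path.*
- *The parents of a junction are the no node of its block and the last link node of the previous block. In the first block the selector replaces the latter.*
- *The children of $\mathtt p$ are $\mathtt y$ and $\mathtt z$. Each starts its tail, a path $\mathtt a\to\mathtt u\to\mathtt a\to\cdots$.*
- *Exit $j$ of the $\mathtt z$-tail is a path $\mathtt u\to\mathtt e\to\mathtt u$ leaving the $j$-th $\mathtt a$. Exit $j$ of the $\mathtt y$-tail is a path $\mathtt e\to\mathtt u$ leaving the $j$-th $\mathtt u$.*

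The coordinates are checked in the appendix. Note that player 2 chooses the exit of a $\mathtt z$-tail, while player 1 chooses the exit of a $\mathtt y$-tail.

The tiles of the two players are the letters of
$$\alpha=\mathtt w^b\,\mathtt q^r\,\mathtt p\,\mathtt p\,\mathtt a^\ell\,\mathtt e\,\mathtt e,\qquad
\beta=\mathtt s^b\,\mathtt u^r\,\mathtt y\,\mathtt z\,\mathtt u^{\ell+1}\,@.$$
Both strings have length $T=b+5m+16$. We define two positions on the same board.

- In the endgame, the racks hold the letters of $\alpha$ and of $\beta$.
- In the bag position, the racks are $\alpha_1@^{k-1}$ and $\beta_1@^{k-1}$, and the bag is $\alpha_2\beta_2\cdots\alpha_T\beta_T@$. The only tiles that can be used in round $i$ are then $\alpha_i$ and $\beta_i$.

In both positions player 1 starts, and player 2 leads by 11 points. Lemma 1 applies throughout. Every play scores 23, so **the last player to place a tile wins**.

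### 3.4 Selection and verification phases

The following two proofs apply to both positions.

**Fact 3.** *If $\mathcal F$ has no $b$ pairwise disjoint members, player 1 wins.*

*Proof.* Player 1 uses his letters in the order $\alpha$. He wins if player 2 is ever unable to play, so assume that she replies whenever he moves.

He first fills the $b$ nodes $\mathtt w$. These have no children, so player 2 must fill $b$ selectors, which uses all her tiles $\mathtt s$. From then on she must reply at a child of the node he has just filled. Indeed, each of his earlier nodes either has no children or already has a filled child.

Two of the selected sets share an element $x$. Player 1 fills the query of the block of $x$ in each of the two chains.

Suppose that one answer is no, in block $i\le2^m$ of its chain. Regard the filled selector of that chain as a yes at index 0. Player 1 repeatedly queries a block halfway between a yes and a later no. After at most $m$ further queries he has a yes at some index $j$ and a no at $j+1$. If $j>0$, he plays the seven nodes $\mathtt q$ of the link of block $j$, and her replies are forced. The junction of block $j+1$ is now open. He fills it and she has no reply. He has used at most $2+m+7+1=r$ tiles $\mathtt q$.

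Suppose instead that both answers are yes. Player 1 puts his remaining tiles $\mathtt q$ on spare pairs, and then fills the node $\mathtt p$ in both blocks. Player 2 has one $\mathtt y$ and one $\mathtt z$, so she starts one tail of each kind.

He follows the $\mathtt z$-tail until she enters an exit $j\in S(x)$. She must do so by index $M$, and he has then used $j$ tiles $\mathtt a$. He plays the other $\ell-j$ in the $\mathtt y$-tail, which has an exit at $\ell-j$. Finally he fills the nodes $\mathtt e$ of these two exits. The second of these plays ends the game. ∎

**Fact 4.** *If $\mathcal F$ has $b$ pairwise disjoint members, player 2 wins.*

*Proof.* Fix such members and call their chains *good*. In the endgame player 1 may use his tiles in any order. Player 2 replies as follows.

- After a $\mathtt w$, she fills the selector of a good chain that is not yet selected.
- After a query, she answers yes if the chain is good, and no otherwise.
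- After the first $\mathtt p$ she fills its child $\mathtt y$. After the second $\mathtt p$ she fills its child $\mathtt z$.
- In the $\mathtt z$-tail she stays on the path until exit $j^*$, defined below, and enters that exit.
- After any other node with a child, she fills its only child.

No junction ever opens. In a good chain she never answers no. In any other chain she fills neither the selector nor a yes node, so no link is entered.

A node $\mathtt p$ opens only after a yes. Hence the two tiles $\mathtt p$ can be played only in two different blocks of good chains. Let $x$ and $x'$ be the elements of the first and the second block. The good sets are disjoint, so $x\neq x'$. When the second $\mathtt p$ is played, she chooses $j^*\in S(x')\setminus S(x)$. The $\mathtt z$-tail has not been entered before that moment.

We claim that player 1 cannot place all of his tiles $\mathtt a$ and $\mathtt e$. They can go only into the two tails that she starts, including their exits. The filled nodes of a tail form a path, so each tail takes at most one $\mathtt e$. If both take one, the $\mathtt z$-tail contains exactly $j^*$ tiles $\mathtt a$, and the $\mathtt y$-tail contains exactly $\ell-j$ for some $j\in S(x)$. Since $j\ne j^*$, the total is not $\ell$.

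Thus player 1 makes fewer than $T$ plays, and player 2 needs at most $r+\ell+1$ tiles $\mathtt u$. She therefore always holds the tile for her reply. In the bag position, her reply to $\alpha_i$ is precisely $\beta_i$. Neither a rack nor the bag runs out, so the game ends with player 1 unable to play. ∎

Passing changes nothing, by the argument of [10]. The winning player follows the strategy above and answers each pass with a pass. The opponent is behind whenever it is the opponent's turn, and so loses if the game ends by passes.

### 3.5 Counting the tiles

For fixed $k$, both positions have
$$t\le 2b+10m+O(1),\qquad n\le(|\mathcal F|+|U|+b+m)^{O(1)},$$
and we may take $m=\lceil\log|U|\rceil$. It remains to supply hard instances of SET PACKING with a small universe. Both encodings below are of a standard kind.

*Proof of part 1.* Let $G$ have $N$ vertices, and suppose that we seek a clique of size $\kappa\geq 2$. Put $\lambda=\lceil\log N\rceil$, and give the vertices distinct $\lambda$-element sets $C(v)\subseteq[2\lambda]$.

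The universe has a token for each $i\in[\kappa]$, a token for each pair $i<j$, and all triples $(i,j,h)$ with $i\ne j$ in $[\kappa]$ and $h\in[2\lambda]$. Let $b=\kappa+\binom\kappa2$ be the number of tokens. The family has two kinds of sets.

- For each $i$ and vertex $v$: the token $i$, with all $(i,j,h)$ such that $j\neq i$ and $h\in C(v)$.
- For each $i<j$ and ordered pair $(v,v')$ of adjacent vertices: the token of the pair, with all $(i,j,h)$ such that $h\notin C(v)$ and all $(j,i,h)$ such that $h\notin C(v')$.

A packing of size $b$ has one set for each token. Let $v_i$ be the vertex chosen for token $i$. Since no $C(v)$ contains another, disjointness forces the edge chosen for $i<j$ to be $(v_i,v_j)$. So a packing gives a clique. Conversely, the sets corresponding to a clique are disjoint.

Here $m\le\log\log N+O(\log\kappa)$. Hence, for a computable function $g$,
$$2^{t/11}\le g(\kappa)(\log N)^{10/11}\le\max\{\log N,\ g(\kappa)^{11}\}.$$
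An algorithm as in part 1 would decide the clique problem in time $2^{g(\kappa)^{11}}(\kappa N)^{O(1)}$, giving FPT = W[1].

*Proof of part 2.* Let $G=(V,E)$ be an instance of 3-coloring, and put $N=|V|+|E|$. Split $V$ into $b=\lceil(\log N)/4\rceil$ parts of size at most $\lceil N/b\rceil$.

For each part $V_i$ and each proper 3-coloring $\chi$ of $G[V_i]$, form a set. It contains a token $i$ and the pair $(e,\chi(v))$ for every edge $e$ with exactly one endpoint $v$ in $V_i$. There are $b$ disjoint sets exactly when $G$ is 3-colorable.

Now $|U|\le b+3N$, so $b\le t\le10.5\log N+O(1)$. Both $n$ and the construction time are $2^{O(N/\log N)}$. An algorithm as in part 2 would take time
$$2^{O(N^{21/22})}\cdot 2^{O(N/\log N)\cdot o(\log N)}=2^{o(N)},$$
contrary to ETH. This completes the proof of Theorem 1. ∎

## 4 Hardness due to length of the words

So far every play has had the same score. If words can be long, the score of one tile can name a vertex of a graph, and two names can be compared in a constant number of plays.

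**Theorem 2.** *Fix a rack size $k\ge1$ and the alphabet above, and let the dictionary be part of the input, of size polynomial in $n$. For bag positions without passing, deciding whether player 2 wins is W[1]-hard with parameter $t$. Under ETH it cannot be done in time $f(t)\,n^{o(t)}$ for any computable $f$.*

*Proof.* Let $G$ be a graph on $\{1,\dots,N\}$ that is not complete, and let $1\le\kappa\le N$. We build a network from separate gadgets.

The gadget of a vertex $v$ has a type 1 source at $(0,0)$, $\mathtt s$ at $(2,0)$ and $\mathtt p$ at $(2,2)$. The children of $\mathtt p$ are $\mathtt y$ at $(1,2)$ and $\mathtt z$ at $(4,2)$.

The gadget of a pair of distinct nonadjacent vertices has a type 2 source at $(0,-2)$ and $\mathtt q$ at $(0,0)$. From $\mathtt q$ there is one branch for each of the two vertices. A branch is a path $\mathtt u\to\mathtt a\to\mathtt u\to\mathtt a$ whose last node has children $\mathtt y$ and $\mathtt z$:

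| | $\mathtt u$ | $\mathtt a$ | $\mathtt u$ | $\mathtt a$ | $\mathtt y$ | $\mathtt z$ |
|---|---|---|---|---|---|---|
| First vertex | $(-1,0)$ | $(-1,2)$ | $(-2,2)$ | $(-2,4)$ | $(-3,4)$ | $(0,4)$ |
| Second vertex | $(2,0)$ | $(2,2)$ | $(4,2)$ | $(4,4)$ | $(3,4)$ | $(6,4)$ |

Add $\kappa+1$ separate nodes $\mathtt w$ and one separate node $\mathtt f$, each with its own source. Place all the gadgets side by side. Conditions (N1)–(N3) hold, and no other bar meets the downward ray from a node $\mathtt y$ or $\mathtt z$.

On the board, lengthen the bar of every $\mathtt y$ belonging to vertex $v$ by $4v$ letters $\#$, downwards. Lengthen the bar of every $\mathtt z$ belonging to $v$ by $4(N-v)$ letters. Make the scaffold large enough to cover these bars. For $0\le j\le N$ and $\gamma\in\{\mathtt y,\mathtt z\}$, add to $\Delta$ the words $\mathtt o\#^{6+4j}$ and $W(\#,\gamma,\#)\#^{4j}$.

Properties (a)–(d) are preserved. So the proof of Lemma 1 still applies, except that a lengthened node earns its added length as a bonus.

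Form the racks and the bag as in Section 3.3, from
$$\alpha=\mathtt w^\kappa\,\mathtt{q\,a\,a\,p\,w}\,@,\qquad\beta=\mathtt s^\kappa\,\mathtt{u\,u\,f\,y\,z}\,@.$$
Player 1 starts and leads by $4N+1$ points.

Each player makes exactly $\kappa+5$ plays, and the choices that matter come in this order:

1. Player 2 selects $\kappa$ distinct vertices.
2. Player 1 chooses a nonadjacent pair.
3. Player 2 chooses a vertex $v'$ of that pair.
4. Player 1 chooses a selected vertex $v$.
5. Player 2 places $\mathtt y$ either in the gadget of $v$ or in the branch of $v'$. She must then place $\mathtt z$ in the other.

Her best total bonus is $4N+4|v-v'|$. Thus she wins if $v\ne v'$ and loses otherwise.

If she selects a clique, every nonadjacent pair contains an unselected vertex. She chooses it and wins. If she does not select a clique, player 1 chooses a nonadjacent pair of selected vertices and then takes $v=v'$. Hence she wins exactly when $G$ has a clique of size $\kappa$. Since $t=2\kappa+O(1)$ and $n=N^{O(1)}$, both claims follow. ∎

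## 5 Matching algorithms

We now show that the double exponential of Theorem 1 is the true rate. The proof is a direct form of Hanf's locality argument [8], as used for first-order logic in [7, 13].

**Theorem 3.** *For every fixed alphabet and dictionary, SCRABBLE can be solved in time $2^{O(t^24^t)}n^{O(1)}$. This holds for bag positions and endgames, for any rack size, with or without passing.*

*Proof.* Let $L\geq1$ bound the lengths of the dictionary words. The *$R$-window* of a cell records the initial contents of all cells within distance $R$, with marks for empty cells and for cells outside the board. The *$R$-profile* of a tuple $(a_1,\dots,a_i)$ of board cells consists of their $R$-windows and, for each pair $j,j'$, either the difference $a_j-a_{j'}$ or the information that its norm exceeds $R$.

*Claim.* If tuples $A=(a_1,\dots,a_i)$ and $B=(b_1,\dots,b_i)$ have the same $2R$-profile, then for every board cell $a$ there is a board cell $b$ such that $(A,a)$ and $(B,b)$ have the same $R$-profile.

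Call $a$ *near* $A$ if it is within distance $R$ of some $a_j$, and in that case put $\varphi(a)=b_j+(a-a_j)$. If both $j$ and $j'$ qualify, then $a_j$ and $a_{j'}$ are within distance $2R$. So $a_j-a_{j'}=b_j-b_{j'}$, and $\varphi$ is well defined. The symmetric construction gives its inverse. Thus $\varphi$ is a bijection from the cells near $A$ to the cells near $B$, and it preserves $R$-windows.

Each $R$-window therefore occurs equally often among the cells not near $A$ and among the cells not near $B$. Extend $\varphi$ to these cells so that it preserves windows. Then $b=\varphi(a)$ proves the claim.

Put $R_i=2^{t-i}L$. A *history* with $i$ tiles records the letters placed, their division into turns (including passes), and the tuple of their cells. Call two histories *equivalent* if they differ only in their tuples, and these have the same $R_i$-profile.

The legality and score of a play depend only on the cells within distance $L$ of its tiles. In particular, a run longer than $L$ is detected within that distance. So equivalent histories are both legal or both illegal, and legal ones give the same scores, racks and bag. Applying the claim once for each tile, every continuation of one history by a turn has an equivalent continuation of the other. By backward induction, equivalent histories have the same outcome.

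It therefore suffices to run minimax with one continuation from each equivalence class. We find representatives one cell at a time: append each of the $n^2$ cells to each tuple kept so far, and keep one tuple for each resulting profile. By the claim, no class is lost. We then try all sequences of letters from the rack on these tuples.

The number of profiles that can occur is at most $K=2^{O(t4^t)}$. The search tree has depth $O(t)$ and branching $O(t|\Sigma|^tK)$, and each of its vertices costs $K^{O(1)}n^{O(1)}$ time. ∎

Without an opponent one exponential disappears. The proof is in the appendix.

**Theorem 4.** *For every fixed alphabet and dictionary, SCRABBLE-SOLITAIRE can be solved in time $2^{O(t)}n^{O(1)}$.*

## 6 Conclusions

We have determined how far the polynomial bound of [10] for a constant number of tiles can be improved. For a fixed dictionary, $t$ can be removed from the exponent of $n$. Unless FPT = W[1], the price is in general doubly exponential, even with one tile per rack, and also with an empty bag and unbounded racks. When the dictionary is part of the input, $t$ cannot be removed from the exponent under the same assumption.

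Several questions remain. The best constant $c$ in a running time $2^{2^{(c+o(1))t}}n^{O(1)}$ lies, under our assumption, between $1/11$ and $2$. What is it? Is the double exponential still needed if all unplayed tiles carry the same letter? Is the game AW[∗]-complete when the dictionary is part of the input?

## A Omitted proofs

### A.1 Proof of Fact 2

For a point $X$, write $\delta(X)=X_2-X_1$.

*One block.* Figure 1 shows all nodes, shadows and ends near the origin. Outside the figure, the link repeats under translation by $(2,-1)$. Each tail repeats under translation by $(4,4)$ until it ends, with some exits absent. The figure contains a full period of each of these three parts.

The parts stay apart. The bars of the link have $X_2\le1$, while those of the tails and exits have $X_2\ge3$. From $Z_2$ onwards, the $\mathtt z$-tail and its exits have $3\le\delta\le12$. The $\mathtt y$-tail and its exits have $-6\le\delta\le1$.

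Besides its point of attachment, exit $j$ touches the bars of its tail only at a common end. This end is $Z_{j+1}+(-1,0)$ in the $\mathtt z$-tail and $Y_{j+1}+(2,-1)$ in the $\mathtt y$-tail. It is not a node, because exits have even indices.

*Different blocks.* The part of a block outside its link lies in the region $-6\le\delta\le12$, $X_1\ge-2$. Translation by $(17,-4)$ lowers $\delta$ by 21, so these parts of different blocks are disjoint.

The bars of a link lie in the region $1\le X_1\le16$, $\delta\le-2$. Hence different links are disjoint, and a link misses all earlier blocks. Among later blocks it can meet only the next one, in columns 15 and 16. In these columns the link has $X_2\le-5$, with equality only at $(16,-5)$, while the next block has $X_2\ge-5$. The point $(16,-5)$ is an end of the last link node $(16,-7)$, and it is the junction of the next block, as required.

The selector and its source appear in Figure 1. They lie to the left of all blocks after the first. ∎

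### A.2 Proof of Theorem 4

We use random separation [3], derandomized by universal sets. Let $L\geq 1$ bound the word lengths. Call two cells *close* if they are within distance $L$. A *cluster* is a set of initially empty cells that is connected under closeness. Its *pattern* is its shape together with the initial contents of all cells close to it, up to translation. Cells outside the board are marked as such.

The closeness graph has bounded degree, so there are $2^{O(s)}$ patterns with $s$ cells. Hence there are $2^{O(t)}$ multisets of patterns with $t$ cells in total, and they can be listed in time $2^{O(t)}$.

The set $X$ of cells filled in a solution splits into clusters, no two of which are close. Each play lies within one cluster. Its legality depends only on the pattern of that cluster and the tiles placed in it. So whether $X$ can be filled depends only on its multiset of patterns. Call a multiset *solvable* if it can be filled. We decide this by searching its $(|\Sigma|+1)^t$ partial fillings, since a partial filling determines the rack and the bag.

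It remains to find a solvable multiset on the board. Let $s=(2L+1)^2t$. By [11], in time $2^{O(s)}n^{O(1)}$ we can construct a family $\mathcal Z$ of sets of board cells with the following property: for every set $A$ of at most $s$ cells and every $X\subseteq A$, some $Z\in\mathcal Z$ has $Z\cap A=X$.

For each $Z\in\mathcal Z$, split its empty cells into components under closeness, and count the patterns of the components with at most $t$ cells. Accept if these patterns include a solvable multiset.

If we accept, the corresponding components are pairwise not close, so they give a solution. Conversely, given a solution $X$, let $A$ consist of all board cells close to $X$. For a set $Z$ with $Z\cap A=X$, each cluster of $X$ is one of the components, and we accept. ∎
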